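# Polynomial Interpolation on the Two-Dimensional Sphere with Lebesgue Constant $O(n^{3/2+\varepsilon})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choosing nodes for polynomial interpolation of degree $n$ on the sphere $S^2$ is a semi-infinite min-max problem, which in computations is often replaced by the maximization of the smallest eigenvalue of a Gram matrix. The classical bound for the optimal norm of the interpolation operator is $(n+1)^2$, while numerical experiments indicate growth close to linear. We show that for every $\varepsilon>0$ and every $n\ge1$ there are exactly $(n+1)^2$ nodes whose interpolation operator has uniform norm at most $C_\varepsilon n^{3/2+\varepsilon}$. The nodes lie on nested families of parallels and meridians, chosen so that the problem splits into small checkerboard problems.

**Keywords:** interpolation on the sphere, Lebesgue constant, fundamental systems, semi-infinite min-max problems.

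## 1 Introduction

Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ on the unit sphere $S^2\subset\mathbb R^3$. A set $X$ of $(n+1)^2$ points is a *fundamental system* if no nonzero element of $\mathcal P_n$ vanishes on it. If $l_j$ are its Lagrange polynomials, the interpolation operator has uniform norm $\Lambda(X)=\max_x\sum_j|l_j(x)|$. The choice of nodes is therefore the semi-infinite problem

$$\Lambda_n^*=\inf_X\max_{x\in S^2}\sum_j|l_j(x)|. \tag{1}$$

This is one of the applications behind Polak's algorithms for eigenvalue optimization [9]. The connection is the bound $\Lambda(X)\le(n+1)(\lambda_{\rm avg}/\lambda_{\min})^{1/2}$, in terms of the eigenvalues of the Gram matrix of $X$ [13].

It is known that $c\sqrt n\le\Lambda_n^*\le(n+1)^2$. The lower bound holds for all projections onto $\mathcal P_n$, and its order is attained by hyperinterpolation, which uses more points [12]. The upper bound comes from Fekete points, which maximize the interpolation determinant (Reimer [10]). Womersley and Sloan [13] asked how far this gap can be closed, and computed systems with $\Lambda(X)$ about $0.7n+1.8$ for $n<30$. See [1] for later experiments. We know of no published upper bound with an exponent below 2. We will prove the following result.

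**Theorem 1.** *For every $\varepsilon>0$ there is a $C_\varepsilon$ such that, for every $n\ge1$, some fundamental system $X\subset S^2$ for $\mathcal P_n$ satisfies $\Lambda(X)\le C_\varepsilon n^{3/2+\varepsilon}$.*

The proof draws on several earlier ideas. Fundamental systems on circles with alternating rotations were obtained by factorization in [3]. Checkerboard grids underlie the Padua points [2] and the interlacing grids of [6]. Tensor sums over nested nodes are standard in sparse interpolation [4]. Lemma 2 combines Owen's scrambling [8] with the moment recursion for multiplicative cascades [7]. Lemma 4 is a feedback rule of sigma-delta type [5], and our target densities are weighted equilibrium densities [11]. The main new steps are a construction of nested parallels that follow these densities, and a stability estimate for checkerboards with irregular parallels.

**Conventions.** Fix $\eta\in(0,1)$. We take a power of two $b$ large in terms of $\eta$, put $A=b^2$, take $Q$ large in terms of $b$, and finally take $n$ large. The letter $C$ and the relation $\approx$ involve absolute constants only. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\eta,b,Q$. We use spherical coordinates $(\theta,\phi)$, and write $z=\cos\theta$, $r=\sin\theta$ and $m_*=\min\{m,n-m\}$.

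## 2 Reduction to Nested Parallels and Meridians

A *block* is an interval $I=[a,a']$ such that $[a+1,a'+1]$ is a dyadic interval of length $|I|\ge2$. Thus $a$ and $a'$ are odd. Let $m^-+1$ be the power of two in $[n^{3/4},2n^{3/4})$.

Consider the maximal blocks in $[m^-,n]$ with $10A|I|\le\min\{a,n-a'\}$. From left to right, keep them until the first one with $|I|<Qa_*^{1/3}$ is met, and let $m^+$ be its left end. The blocks kept are the *top blocks*. There are $O(\log n)$ of them, each has $|I|\approx a_*/A$, and $n-m^+=O(1)$.

Divide each top block into $b$ equal *children*, and repeat as long as the children have length at least $Qa_*^{1/3}$. The final blocks are the *leaves*, and their endpoints are the *thresholds*.

For each threshold $m$ we will choose a set $Z_m$ of $n-m$ colatitudes, decreasing with $m$. We will also choose a set $\Phi_m$ of $m+1$ angles modulo $\pi$, increasing with $m$, which we regard as $2m+2$ longitudes. For a leaf $I$, the set $\Phi_I=\Phi_{a'}\setminus\Phi_a$ will be equispaced. List $\Phi_I$ and $Z_I=Z_a\setminus Z_{a'}$ in increasing order, and call $(\theta_j,\phi_i)\in Z_I\times\Phi_I$ *black* if $i+j$ is even. With constants $\alpha_m>0$ to be fixed later, let

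$$F_m(\theta)=\alpha_mr^m\prod_{\theta_j\in Z_m}(z-z_j),\qquad G_m(\phi)=\prod_{\phi_i\in\Phi_m\bmod\pi}2\sin(\phi-\phi_i).$$

Let $R_m$ be interpolation in $\phi$ at $\Phi_m$, with kernel $G_m(\phi)\cot\frac{\phi-\phi_i}2\big/\,2G_m'(\phi_i)$. Its values have degree at most $m+1$. It reproduces degree $m$ and commutes with rotation by $\pi$.

Let $P_m$ be interpolation in $\theta$ at $Z_m$, with kernel $F_m(\theta)\chi(\theta,\theta_j)/F_m'(\theta_j)$, where

$$\chi=\frac r{z_j-z}\ \text{ on even Fourier modes},\qquad\chi=\frac{1-zz_j}{r_j(z_j-z)}\ \text{ on odd modes}.$$

Since $|z-z_j|\ge(r+r_j)|\theta-\theta_j|/\pi$ and $1-zz_j\le|z-z_j|+rr_j$, in both cases

$$|\chi(\theta,\theta_j)|\le C\left(|\theta-\theta_j|^{-1}+r_j^{-1}\right). \tag{2}$$

**Lemma 1.** *For $f\in\mathcal P_n$, let $f_-=(1-P_{m^-})f$, $f_+=(1-R_{m^+})f$, and $f_I=(1-P_{a'})(1-R_a)f$ for each leaf $I$. These functions lie in $\mathcal P_n$, and*

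**(a)** *$f_-=R_{m^-}f_-$, $\ f_+=P_{m^+}f_+$, and $f_I=(P_a-P_{a'})(R_{a'}-R_a)f$;*

**(b)** *$f_I=F_{a'}G_a\,g_I/r^{|I|-1}$ for some $g_I\in\mathcal P_{|I|-1}$;*

**(c)** *summing over the leaves,*

$$f=f_-+\sum_I\big[(P_a-P_{a'})R_af+f_I\big]+P_{m^+}R_{m^+}f+f_+. \tag{3}$$

**Proof.** We have $\mathcal P_n=\bigoplus_k e^{ik\phi}V_{|k|}$, where $V_k=\{r^kp(z):\deg p\le n-k\}\supset V_{k+2}$. On even modes, $P_m$ projects onto $V_{m+1}$. On odd modes, it is the average of the interpolation operators onto the two spaces $\{r^m(1\pm z)p:\deg p<n-m\}$, both of which lie between $V_{m+2}$ and $V_m$.

Hence $P_m$ preserves $\mathcal P_n$ and fixes its modes with $|k|>m$. The operators $R_{m'}$ also preserve $\mathcal P_n$, and they commute with $P_m$. It follows that $(1-P_m)(1-R_{m'})f=0$ for $m\le m'$. This gives (a), and (c) follows by telescoping.

Finally, $f_I$ vanishes on $n-a'$ parallels and $a+1$ great circles. Dividing by the corresponding linear functions gives (b). □

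The elements of $\mathcal P_n$ that vanish on the parallels $Z_{m^-}$ form a space of dimension $(m^-+1)^2$. By (a), they are determined by their values on the meridians $\Phi_{m^-}$. Let $X_-$ be Fekete points for this space on those meridians, so that the Lagrange functions are bounded by 1 there. Similarly, let $X_+$ be $(n-m^+)^2$ Fekete points, on the parallels $Z_{m^+}$, for the polynomials vanishing on the meridians $\Phi_{m^+}$. Our nodes are

$$X=X_-\cup X_+\cup\bigcup_m(Z_m\times\Phi_m)\cup\{\text{black points of all leaves}\}. \tag{4}$$

If $B_i$ are the lengths of the intervals into which the thresholds cut $[-1,n]$, then $|X|\le\sum B_i^2+2\sum_{i<j}B_iB_j=(n+1)^2$.

## 3 Choice of the Meridians

Let $N$ be a power of two. An ordering $u_0,\dots,u_{N-1}$ of the $N$th roots of unity is *dyadic* if every dyadic interval $J$ of indices gives a coset of the $|J|$th roots. For a set $S$ of indices, put $\omega_S(u)=\prod_{i\in S}(1-u/u_i)$. Write $\omega_{<J}$ and $\omega_{>J}$ for the products over the indices before and after $J$, and let

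$$T_J(u)=|\omega_{<J}(u)|^2\,\|\omega_{>J}\|_2^2 .$$

Norms refer to normalized measure on the unit circle. The polynomial $\omega_{>J}$ is a product of binomials $1-cu^{2^s}$ with distinct $2^s\ge|J|$, and each binomial doubles its squared norm. Passing from $J$ to its first half multiplies $T_J$ by 2. Passing to its second half multiplies $T_J$ by a factor $|1-cu^{|J|/2}|^2$. In particular, $T_J\le(N/|J|)^2$ for $|u|\le1$.

**Lemma 2.** *For all large $N$ there is a dyadic ordering such that, for $|u|\le1$,*

**(a)** *$\sum_{|J|=N/t}T_J(u)\le t^2N^{\eta/2}$ for $t=1,2,4,\dots,N$;*

**(b)** *$\sum_{\kappa=0}^{N-1}|\omega_{[0,\kappa-1)}(u)|^2\,\|\omega_{[\kappa+2,N)}\|_1^2\le N^{2+\eta}$.*

**Proof.** By subharmonicity we may assume $|u|=1$.

**(a)** Order the two halves of each coset at random, independently. The variable $W_t=t^{-2}\sum T_J(u)$ has the form $\frac12W'+\beta W''$. Here $\beta$ takes two equally likely values with sum 1. Given $\beta$, the variables $W'$ and $W''$ are independent and of type $W_{t/2}$.

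Let $M_p(t)=\sup_u\mathbb EW_t^p$. Then $M_1=1$ and, for integers $p\ge2$,

$$M_p(t)\le(2^{-p}+\tfrac12)M_p(t/2)+2^p\max_{0<i<p}M_i(t/2)M_{p-i}(t/2).$$

By induction on $p$, each $M_p$ is bounded independently of $t$ and $N$. Since $W_t$ is a trigonometric polynomial of degree less than $N$, it suffices to control it at $CN$ points. Markov's inequality with large $p$ does so.

**(b)** Let $J$ be the smallest dyadic interval containing $\{\kappa-1,\kappa,\kappa+1\}\cap[0,N)$. Each $J$ arises at most twice, and $|\omega_{[0,\kappa-1)}|\le|J|\,|\omega_{<J}|$.

The quotient $\omega_{[\kappa+2,N)}/\omega_{>J}$ is the binomial of the second half of $J$, with one root or two opposite roots removed. Its modulus is at most $C\min\{|J|,1/d\}$, where $d$ is the distance to the removed roots. Since $|\omega_{>J}|$ has period $2\pi/|J|$, we get $\|\omega_{[\kappa+2,N)}\|_1\le C\log N\,\|\omega_{>J}\|_2$. So the $\kappa$th term is at most $C|J|^2T_J\log^2N$, and (a) applies. □

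Choose angles $\phi_0,\phi_1,\dots$ so that the numbers $e^{2i\phi_j}$ form a dyadic ordering of the roots of unity of some order larger than $n$. Within each block that has children, order the $b$ child cosets as in Lemma 2 with $N=b$. For odd $m$, let $\Phi_m=\{\phi_0,\dots,\phi_m\}$. When working in a top block, we compute $T_J$ at $u=e^{2i\phi}$ relative to the shortest initial dyadic interval containing that block.

**Lemma 3.** **(a)** *For a block $J=[a,a']$, the kernel of $R_{a'}-R_a$ at $\phi$ has $\ell^1$ norm at most $C\log n\,T_J^{1/2}$. Hence $\|R_{m^-}\|\le C\log n$ and $\|R_{m^+}\|\le Cn\log n$.*

**(b)** *For a leaf $I=[a,a']$, let $\nu_I(\phi)$ be $T_I^{1/2}$ plus the $\ell^1$ norm of the kernel of $R_a$ at $\phi$. In a top block with left end $a_0$ and leaves of length $B$, we have $\sum_I\nu_I^2\lesssim n^{2\eta}(a_0/B)^2$.*

**Proof.** **(a)** Let $N_0$ be the length of the initial dyadic interval. The quotient $G_{a'}/G_a$ is a sinusoid of frequency $|J|$ and amplitude 2. Also $|G_a|=|\omega_{<J}|$ and $1/|G_{a'}'(\phi_j)|=|\omega_{>J}(e^{2i\phi_j})|/2N_0$. So the kernel is at most

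$$C|G_a(\phi)|\min\{|J|,|\phi-\phi_j|^{-1}\}\,|\omega_{>J}(e^{2i\phi_j})|/N_0,$$

with distance measured on the circle. Sum over each period of $\omega_{>J}$, using the discrete Parseval identity. The bounds on $R_{m^\pm}$ follow by binary expansion, with $R_{-1}=0$.

**(b)** By Lemma 2(a), the sum of $T$ over the children of a block $J$ is at most $b^{2+\eta}T_J$. This bounds $\sum T_I$.

Next expand $[-1,a]$ in binary. A piece at least as long as the top block $I_0$ has $T\le(N_0/|I_0|)^2$. Any other piece is a union of children of an ancestor $J$ of $I$, and has $T\le b^2T_J$. Apply (a) to the $O(\log n)$ pieces and sum over the leaves. □

## 4 An Algorithm for the Choice of the Parallels

The set $Z_m$ will follow the density

$$\rho_m(\theta)=\pi^{-1}(n^2-m^2/r^2)_+^{1/2},$$

which has mass $n-m$ and support $\Sigma_m=\{nr\ge m\}$. Let $c=(1-m^2/n^2)^{1/2}$. Then

$$\int\frac{\rho_m(\theta)\,d\theta}{w-\cos\theta}=\frac{n\sqrt{w^2-c^2}-mw}{w^2-1}.$$

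Hence

$$\Psi_m(\zeta)=\log\alpha_m+m\log|\sin\zeta|+\int\log|\cos\zeta-\cos\theta|\,\rho_m\,d\theta$$

is, for $\operatorname{Im}\zeta>0$, the real part of a primitive of $\pm i(n^2-m^2/\sin^2\zeta)^{1/2}$. We choose $\alpha_m$ so that $\Psi_m=0$ on $\Sigma_m$. Then $\Psi_m\le0$ on $[0,\pi]$.

On $\Sigma_m$, put $\tau=nr-m$, $t=\min\{\tau,m\}$ and

$$\dot\rho=-\partial_m\rho=\frac m{\pi r\sqrt{n^2r^2-m^2}},$$

and let $d$ be the distance to the ends of $\Sigma_m$. Direct computation gives

$$\tau\approx ncd,\qquad d\dot\rho\approx\min\{(\tau/m_*)^{1/2},\,m/\tau\}, \tag{5}$$

$$|\partial_\theta\log\dot\rho|\le C/d,\qquad0\le\partial_m\log\dot\rho\le2/t,\qquad|\partial_\theta\rho|\le Ct\dot\rho/d, \tag{6}$$

$$t\dot\rho\approx\rho\ \text{ if }\tau\le m,\qquad t\dot\rho\approx n/\pi-\rho\ \text{ if }\tau\ge m. \tag{7}$$

The *discrepancy* of a set relative to a density is its counting function minus the integral of the density. A function is *balanced at scale $\sigma$* on an interval if its integral over every subinterval is at most $\sigma$ in modulus. Given a center $\theta$ and a radius $R$, define

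$$\mathcal H_h[D]=-\int_0^R\big(D(\theta+u)-D(\theta-u)\big)\frac{u\,du}{u^2+h^2}.$$

We use three properties.

- **(H1)** If $D$ minus a constant is balanced at scale $\sigma$, the part $u\ge u_0$ of the integral is at most $C\sigma/(u_0+h)$ in modulus. This follows by integration by parts.
- **(H2)** If $D$ is a discrepancy relative to a density at most $\beta$, then $\mathcal H_h\le\mathcal H_{h'}+\pi\beta h'$ for $h\le h'$. This holds because $D(\theta+u)-D(\theta-u)\ge-2\beta u$.
- **(H3)** For the progression $\theta'+\sigma\mathbb Z$ with density $1/\sigma$, the value $\mathcal H_h$ is within $C\sigma/R$ of $\log|1-e^{2\pi i(\theta+ih-\theta')/\sigma}|$.

Let $\lambda(j)\in[0,1)$ be the binary van der Corput sequence. The set $\{j:\lambda(j)\in[\beta,\beta')\}$ is a union of residue classes modulo powers of two, at most two for each modulus. The classes with modulus above $u$ lie in at most two classes of modulus $\approx u$. Summing sawtooth functions gives:

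- **(V)** On an interval of length $u\ge1$, the discrepancy of this set has oscillation at most $C\log(2+(\beta'-\beta)u)$. After subtraction of a constant, it is balanced at scale $Cu$.

**Lemma 4.** *For every $C_0\ge1$ there is a $C_1$ with the following property. Let an interval be cut into windows $J_1,\dots,J_L$, with adjacent lengths within a factor 4. Let $f$ have window means $f_i$ with $|f_{i+1}-f_i|\le C_0$. Let $v_-,v_+$ be integers within $C_0$ of $f_1,f_L$. Suppose that the first $1/C_1$ of each window contains $C_1$ "up sites" and $C_1$ "down sites".*

*Then there is a step function $v$ from $v_-$ to $v_+$, with at most $C_1$ unit jumps per window, each at a site of the proper kind, such that $|v-f_i|\le C_1$ on $J_i$ and $|\int_{J_1\cup\dots\cup J_i}(f-v)|\le C_1|J_i|$.*

**Proof.** Let $e_i|J_i|$ be the integral of $f-v$ up to the start of $J_i$. Use the early sites of $J_i$ to move $v$ to the integer nearest $f_i+e_i$, or to $v_+$ if $i=L$. If $|e_j|\le3$ for $j\le i$, this takes at most $2C_0+7$ jumps. For $i<L$ it gives $|e_{i+1}|\le4(\frac12+(2C_0+7)/C_1)\le3$. □

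All parallels will come from the grid $\pi j/M$, where $M=(b-1)n$. The $j$th grid point has *height* $(M/\pi)\lambda(j)$. Two points of height at most $\beta$ are at least $1/(2\beta)$ apart.

The *tips* of $\Sigma_m$ are the two intervals where $\tau\le Q^{1/2}m_*^{1/3}$. Let $\rho_m^{\rm tip}$ be the maximum of $\rho_m$ on them, and put $\Delta_m=t\dot\rho/A^2$.

**Lemma 5.** *For each threshold $m$ there is a set $Y_m\subset\Sigma_m$ of $n-m$ grid points, with discrepancy $D_m^Y$ relative to $\rho_m$, such that:*

**(a)** *Off the tips, $Y_m$ contains all points of height below $\rho_m-\Delta_m$ and none of height above $\rho_m+\Delta_m$. On the tips it has $O(1)$ points, all of height below $2\rho_m^{\rm tip}$.*

**(b)** *Off the tips, $|\int_\theta^{\theta'}D_m^Y|\le C/\Delta_m(\theta)+C/\Delta_m(\theta')$.*

**(c)** *Let $m<m'$ lie in one top block. Then $Y_{m'}\subset Y_m$ wherever $t_m\le2Ab(m'-m)$, and $|D_m^Y-D_{m'}^Y|\le C\log b$ wherever $\tau_{m'}\ge m'-m$.*

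**Proof.** Off the tips, (5) gives $d\Delta\ge Q^{3/4}/(CA^2)$. Cut this region into windows of length about $C_2/\Delta$, where $C_2$ is a large absolute constant. By (6), $\rho$ varies by at most $1/|J|$ on a window $J$ and its neighbors. So there the set of points of height below $\rho(\theta)$ differs in at most $C$ points from a set of the type in (V). Its discrepancy $f$ therefore has adjacent window means within an absolute constant, independent of $C_2$.

Apply Lemma 4. An up jump deletes a point with height in $[\rho-\Delta,\rho)$, and a down jump inserts one with height in $[\rho,\rho+\Delta)$. Choose the number of points in the left tip so that $|f_1|\le1$, take $v_-=0$, and take $v_+$ nearest to $f_L$. Put the remaining points in the right tip. By (V) and (7), each tip receives its mass, which is $\approx Q^{3/4}$, up to $C\log b$. So enough points of height below $2\rho^{\rm tip}$ are available. This proves (a) and (b).

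For the inclusion in (c), (6) and (7) give $\rho_m-\rho_{m'}\ge(m'-m)\dot\rho_m>\Delta_m+\Delta_{m'}$. On the tips of $\Sigma_{m'}$, use instead $\rho_m\ge Q^{1/4}\rho_{m'}^{\rm tip}/C$.

Finally, where $\tau_{m'}\ge m'-m$ we have $\rho_m-\rho_{m'}\le CA^2\Delta_m$. By (V), $D_m^Y-D_{m'}^Y$ oscillates by at most $C\log b$ on a window. By (b), its mean there is at most $C$. □

The sets $Y_m$ need not be nested when thresholds are close. We repair this on the *core* $\Theta_I=\{nr\ge a'+A|I|\}$ of each block $I=[a,a']$ that has children. Cores grow from parent to child.

Let $D_m$ be the discrepancy of $Z_m$. Put $\rho_I=\rho_a-\rho_{a'}$ and $D_I=D_a-D_{a'}$, and let $x_I(\theta)$ be the integral of $\rho_I$ from the left end of $\Theta_I$. By (5), the length of the leaves and $a\ge m^-$,

$$d\,|I|\,\dot\rho_a\ge Q/C\qquad\text{wherever }\tau_a\ge|I|. \tag{8}$$

This holds for leaves as well.

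Take the ordering of Lemma 2 with $N=b/8$, and write $u_\kappa=e^{2\pi ij_\kappa/N}$ with $0\le j_\kappa<N$. For $0\le l<8$, give the *label* $8\kappa+l$ to the integers congruent to $j_\kappa+3lN$ modulo $b$. Distinct integers whose labels differ by at most 2 are at least $N$ apart.

Let $p_k$ be the discrepancy, relative to $k/b$, of the integers with label below $k$. They form a union of $C\log b$ residue classes, and (V) holds for the same reason as before. Let $\ell\approx\log^3b$ be a power of two, and let $\bar p_k$ interpolate $p_k$ linearly at the multiples of $\ell$. Then $|\bar p_k'|\le C/\ell$. Treating each residue class separately shows that $p_k-\bar p_k$, minus a constant, is balanced at scale $C\ell\log b$.

**Algorithm 1** (Nested Parallels)

**Parameters.** $b$, $Q$.

**Data.** The sets $Y_m$.

**Step 0.** *Set $Z_m=Y_m$ at the ends of the top blocks. Apply Steps 1 to 3 to every block $I=[a,a']$ that has children, treating parents first. Write $m_k=a'-k|I|/b$.*

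**Step 1.** *Number the points of $(Z_a\setminus Z_{a'})\cap\Theta_I$ from left to right, and give them the labels of their numbers. Shift the labels cyclically within each complete run of $\ell$ points, by amounts specified in the proof below.*

**Step 2.** *For $0<k<b$, let $S_k$ consist of the points with label below $k$. Correct $S_k$ by Lemma 4, as specified below. Delete only points of label $k-1$ in odd-numbered periods of $b$ points, and insert only points of label $k$ in even-numbered periods.*

**Step 3.** *Set $Z_{m_k}=Z_{a'}\cup S_k$ on $\Theta_I$, and $Z_{m_k}=Y_{m_k}$ elsewhere.*

We call $[m_{k+1},m_k]$ child number $k$. Define $E_k$ on $\Theta_I$ by

$$D_{m_k}=D_{a'}+\tfrac kbD_I+E_k, \tag{9}$$

so that $E_0=E_b=0$. With $\kappa=\lfloor k/8\rfloor$ and $u=e^{2\pi i(x+i\ell^2)/N}$, put

$$\Omega_k^+(x)=|\omega_{[0,\kappa-1)}(u)|,\qquad\Omega_k^-(x)=|\omega_{[\kappa+2,N)}(u)|,\qquad y_k=\|\omega_{[\kappa+2,N)}\|_1 .$$

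Then $1\le y_k\le\sqrt b$, the mean of $\Omega_k^-$ is at most $y_k$, and $|(\log\Omega_k^-)'|\le C$.

**Lemma 6.** *The choices in Algorithm 1 can be made so that the sets $Z_m$ are nested, $|Z_m|=n-m$, and the following hold for every block $I$ with children.*

**(a)** *$|D_I|\le\log^2b$ on $\Theta_I$.*

**(b)** *On $\Theta_I$, $|\int_\theta^{\theta'}E_k|\lesssim1/\rho_I(\theta)+1/\rho_I(\theta')$. Where $nr\ge a'+\frac32A|I|$, the constant is at most $Cb$.*

**(c)** *Let the center $\theta$ satisfy $nr\ge a'+2A|I|$. Let $h=1/\rho_I(\theta)$ and $bh/C\le R\le Cd/Q$. Then*

$$\mathcal H_h[E_k]\le\log\Omega_k^+(x_I(\theta))+\eta\log b,\qquad\mathcal H_h[-E_{k+1}]\le\log\Omega_k^-(x_I(\theta))+\eta\log b.$$

**Proof.** For top blocks, Lemma 5(c) gives nestedness and (a). Assume (a) for $I$, and that $D_a=D_a^Y$ and $D_{a'}=D_{a'}^Y$ off $\Theta_I$.

*The shifts.* Let $j(\theta)$ count the numbered points up to $\theta$, and let $\tilde p_k$ be $p_k$ after shifting. By (a), $|j-x_I|\le2\log^2b$. So, with $\Xi_k=(\tilde p_k-\bar p_k)\circ j$,

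$$|\tilde p_k\circ j-\bar p_k\circ x_I-\Xi_k|\le C/\log b,\qquad|\Xi_k|\le C\log\ell. \tag{10}$$

Under independent uniform shifts, $\Xi_k$ has mean zero and is independent on different runs. Each run has length $\approx\ell/\rho_I$. Within one period, apply Hoeffding's inequality to the at most $b^3$ choices of $k$ and of a string of runs. Doing this in each period, we find shifts such that, on every interval of length $u/\rho_I$ with $1\le u\le Cb$,

$$\Big|\int\Xi_k\Big|\le C\ell\sqrt u/\rho_I. \tag{11}$$

*The corrections.* Before correction, $E_k$ equals $\tilde p_k\circ j$ plus a function with derivative $\frac kb\rho_I-\rho_{m_k}+\rho_{a'}$. By (6), this derivative is at most $C\rho_I/A$ in modulus. Take windows consisting of a large absolute number of periods. By (V), (10) and (11), adjacent window means differ by at most $C$.

At both ends of $\Theta_I$ we need $D_{m_k}=D^Y_{m_k}$. This prescribes integer end values for $v$. By Lemma 5(c), the corresponding end values of $E_k$ are at most $C\log b$. Subtract from the uncorrected $E_k$ two linear ramps of height at most $C\log b$, supported on the first and last $C\log b$ windows, so that Lemma 4 applies with these end values. By (8), the ramps lie in $\{nr<a'+\frac32A|I|\}$.

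Lemma 4 now gives (b), the correct cardinalities, and $|E_k|\le C\log b$. Step 2 ensures that $S_k\subset S_{k+1}$, and Lemma 5(c) gives nestedness off the core. For child number $k$, denoted $I'$,

$$D_{I'}=b^{-1}D_I+E_{k+1}-E_k\quad\text{on }\Theta_I. \tag{12}$$

Together with Lemma 5(c) off $\Theta_I$, this gives (a) for $I'$.

*Proof of (c).* Measure lengths in units of $h$. By (b) and (H1), we may reduce the radius to $\approx b$ at a cost of $C$. On this range $x_I$ is affine to within 1, by (6) and (8).

For any $k'$, (10) and (11) show that $\mathcal H_1[\tilde p_{k'}\circ j]$ is within $C\log^2\ell$ of $\mathcal H_1[\bar p_{k'}]$, centered at $x_I(\theta)$. By (V), this is within $C\log^2\ell$ of $\mathcal H_{\ell^2}[\bar p_{k'}]$. By (H1), the latter is within $C$ of $\mathcal H_{\ell^2}[p_{k'}]$. If $k'=8\kappa'$, then (H3) identifies this with $\log|\omega_{[0,\kappa')}(u)|$, up to $C$.

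Take $k'=8\max\{\kappa-1,0\}$. The set $S_k$ contains all labels below $k'$, and $k-k'\le16$. So the increment of $E_k-\tilde p_{k'}\circ j$ over a distance $u'$ is at least $-C(u'+\log^2b)/b$. Hence its $\mathcal H_1$ is at most $C$. Since $C\log^2\ell\le\eta\log b$, the first inequality follows.

For the second, take $k'=\min\{8(\kappa+2),b\}$. All labels in $S_{k+1}$ are below $k'$, so the same argument applies to $\tilde p_{k'}\circ j-E_{k+1}$. Finish by using $|\omega_{[0,N)}(u)|\approx1$. □

## 5 Interpolation at the Parallels

Fix a leaf $I=[a,a']$, with ancestors $I_0\supset\dots\supset I_q=I$. Write $I_g=[a_g,a_g']$, and let $I_{g+1}$ be child number $k_g$ of $I_g$. Let $g_0=g_0(\theta)$ be the least $g<q$ with $nr\ge a_g'+3A|I_g|$, or $q$ if there is none. Put

$$U_I(\theta)=\prod_{g_0\le g<q}\Omega^+_{k_g}(x_{I_g}(\theta)),\qquad y_I=\prod_{g<q}y_{k_g},\qquad H_I=F_a/F_{a'}.$$

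Let $s(\theta)=1/(|I|\dot\rho_a)$ where $\tau_a\ge|I|$, and extend $s$ continuously as a constant toward the poles.

**Theorem 2.** *The sets produced by Algorithm 1 have the following properties.*

**(a)** *$|F_{a'}|\lesssim n^{C\eta}U_I$ on $[0,\pi]$, and $|F_a|+|F_{a'}|\lesssim1$ outside $\Sigma_a$.*

**(b)** *For every interval $J\subset\Sigma_a$ of length $\approx s$, $\ \sum_{\theta_j\in Z_a\cap J}|F_a'(\theta_j)|^{-1}\lesssim n^{C\eta}y_I|J|$.*

**(c)** *The points of $Z_I$ are $\gtrsim s$ apart, and $|H_I'|\asymp1/s$ at each of them. Also $|H_I|\lesssim1$ on the complex disc of radius $2s(\theta)$ about any $\theta\in\Sigma_a$.*

**(d)** *$\|P_{m^\pm}\|\lesssim n^{C\eta}$.*

**Proof.** *Localization.* Cut $\Sigma_a$ into two end pieces, where $\tau_a\le|I|$, and pieces $J$ of length $\approx d$. The end pieces have length $\asymp s$. By (5) and (8), $\sum_Js/|J|\le C$.

Let $m\in\{a,a'\}$, and apply (9) repeatedly. At a point that lies first in the core of $I_g$, the function $D_m$ is a convex combination of $D^Y_{a_g}$ and $D^Y_{a_g'}$, plus one convex combination of two $E_k$ from each level $g,\dots,q-1$. Off all the cores, $D_m=D_m^Y$. The scales $1/\rho_{I_g}$ increase geometrically up to $s$, and each piece meets $O(1)$ core boundaries. So Lemmas 5(b) and 6(b) show that $D_m$ is balanced at scale $O(s)$ on each piece.

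The first two $\theta'$-derivatives of $\log|\cos\zeta-\cos\theta'|$ are at most $C/|\zeta-\theta'|$ and $C/|\zeta-\theta'|^2$. Integrate by parts on each piece, and take $R=s(\theta)$. For $0<h\le Cs$ we obtain

$$\log|F_m(\theta+ih)|=\Psi_m(\theta+ih)+\mathcal H_h[D_m]+O(1). \tag{13}$$

*Separation.* A point of $Z_a$ belongs to $Y_a$, or to $Y_{a_g}$ if it lies first in the core of $I_g$. In either case its height is at most $3\max\{\rho_a,\rho_a^{\rm tip}\}$. So the points of $Z_a$ are $\gtrsim h_*$ apart, where $h_*=1/(\rho_a+1/s)$. At such a point, $D_a(\theta_j+u)-D_a(\theta_j-u)=1+O(u/h_*)$. Letting $h\to0$ in (13) gives

$$|F_a'(\theta_j)|^{-1}\asymp h_*\exp\mathcal H_{h_*}[-D_a]. \tag{14}$$

*Proof of (c).* In the parent's core, $Z_I$ uses only three consecutive labels. Its points therefore have numbers at least $N-2\ell$ apart, and Lemma 6(a) gives the separation. Elsewhere $h_*\asymp s$, and the separation of $Z_a$ suffices.

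The function $\Psi_a-\Psi_{a'}$ vanishes on $\Sigma_{a'}$. Within distance $2s$ of $\Sigma_a$, its gradient is at most $\pi\int_a^{a'}|\dot\rho_m(\zeta)|\,dm\lesssim1/s$. So (13) gives $\log|H_I|=\mathcal H_h[D_I]+O(1)$ there. The upper bound follows from (H1) and (H2), and the derivative is estimated as in (14).

*Top thresholds.* Let $m$ be an end of a top block. Where $\tau\le m$, the function $D_m$ is balanced at the scale of the spacing of $Y_m$, by (7). So $\mathcal H_h[D_m]=O(1)$ when $h$ is comparable to that spacing.

Now suppose $\tau\ge m$. We have $n/M=\sum_{l\ge1}b^{-l}$. Let $\beta_l$ be the partial sums, and define the sets of grid points

$$\mathcal C_l=\{\beta_{l-1}\le\lambda(j)<\beta_l\},\qquad\mathcal C_l'=\{\beta_l\le\lambda(j)<\beta_l+b^{-l}\}.$$

These are residue classes modulo $b^l$, half a period apart, and both lie in $\mathcal C'_{l-1}$. They are the zero sets of $1-w_l$ and $1+w_l$, where $w_l(\zeta)$ is a unimodular multiple of $e^{2iM\zeta/b^l}$. Moreover, $1+w_{l-1}=1-w_l^b$.

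By (7) and Lemma 5(a), there is locally an $L$ with $b^L/M\asymp1/\Delta$ such that $Y_m$ consists of $\mathcal C_1,\dots,\mathcal C_L$ and some points of $\mathcal C_L'$. Let $\theta_i$ be the $O(1)$ latter points within distance $2/\Delta$. By (H1) and (H3), with $\zeta=\theta+ih$ and $h\lesssim1/n$,

$$\exp\mathcal H_h[D_m]\asymp\prod_{l=1}^L|1-w_l(\zeta)|\,\prod_i\Delta|\zeta-\theta_i|. \tag{15}$$

This is $\lesssim2^L\lesssim n^\eta$. For $h\asymp1/n$, the second product is $\gtrsim|1+w_L|$, and $|1+w_0|\asymp1$. Telescoping, the reciprocal of (15) is at most a constant times

$$\prod_{l=1}^L\frac{|1-w_l^b|}{|1-w_l^2|}\le\prod_{l=1}^L\varpi_l(\theta),\qquad\varpi_l(\theta)=\frac C{|1-w_l(\theta)^2|+1/b}. \tag{16}$$

Each $\varpi_l$ has period $\approx b^l/M$, mean at most $C\log b$, and logarithmic derivative at most $CM/b^{l-1}$.

*Proof of (a) and (b).* If $g_0=q$, then $h_*\asymp s$. Both claims then follow from (13), (14), (H1) and (H2). This case includes all points outside $\Sigma_a$.

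Let $g_0<q$. Near $\theta$, (9) gives

$$D_{a'}=D_{a'_{g_0}}+\sum_{g_0\le g<q}\Big(\tfrac{k_g}bD_{I_g}+E_{k_g}\Big),$$

$$-D_a=-D_{a_{g_0}}+\sum_{g_0\le g<q}\Big(\big(1-\tfrac{k_g+1}b\big)D_{I_g}-E_{k_g+1}\Big),$$

where each $E$ belongs to the block $I_g$. Each summand is the discrepancy of a set relative to a density at most $\rho_{I_g}$. By (H2), to bound its $\mathcal H_h$ from above for $h\le h_*$, we may replace $h$ by $h_g=1/\rho_{I_g}(\theta)$ at a cost of $C$.

By (12) and Lemma 6(b), $D_{I_g}$ is balanced near $\theta$ at scale $Ch_g+O(b^{g_0-g}h_{g_0})$. So the terms $D_{I_g}$ contribute at most $Cq+O(1)$ in total. Lemma 6(c) bounds the terms $E$. Since $b^q\le n$, the accumulated error is at most $C\eta\log n+O(1)$.

It remains to treat the initial terms. If $g_0\ge1$, then $\tau\asymp|I_{g_0}|$ and $\tau\le a$, and $\theta$ is outside the cores of all levels before $g_0-1$. So the initial terms are balanced at scale $O(h_*)$ and contribute at most $O(1)$. If $g_0=0$, use the estimates for top thresholds. This proves (a).

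For (b), use the same $g_0$ throughout $J$, as Lemma 6(c) permits. By (14), $|F_a'(\theta_j)|^{-1}$ is $\lesssim n^{C\eta}h_*$ times the product of the $\Omega^-_{k_g}\circ x_{I_g}$ and, when they occur, the $\varpi_l$. This product varies by a bounded factor over distance $h_*$, so the sum over nodes is bounded by an integral.

The periods of the factors increase geometrically up to $O(s)$. Over one period of any factor, the product of all the slower factors varies by at most a factor $C$. The exception is the passage from the $\varpi_l$ to the $\Omega^-$, which costs $O(1)$ in total. Average the factors one at a time, fastest first. The mean of the product is $\lesssim(C\log b)^LC^qy_I\lesssim n^{C\eta}y_I$, which proves (b).

*Proof of (d).* For $m^+$ there are $O(1)$ separated nodes, and the norm is $O(1)$. For $m^-$, use (2). By (15) and (16), the nodes at distance $\gtrsim1/\Delta$ from $\theta$ contribute $\lesssim n^{C\eta}\log n$. Where $\tau\le m$, there remain $O(1)$ bounded terms.

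Where $\tau\ge m$, group the remaining nodes according to $|\theta-\theta_j|+1/M\asymp b^l/M$, with $0\le l\le L$. Compare (15) at $\theta$ with (15) at $\zeta_j=\theta_j+i/M$. The first $l$ factors at $\theta$ contribute at most $2^l$.

Each of the other $O(\log n)$ factors changes by a ratio at most $1+O(b^l/M)/d'$, where $d'$ is the distance from $\zeta_j$ to its zeros. Their zero sets are disjoint subsets of $\mathcal C_l'$. So the product of these ratios is at most $(\log n)^{O(1)}/|1+w_l(\zeta_j)|$. For a node within $1/M$ of $\theta$, its vanishing factor cancels the pole in (2).

By (16), the term of $\theta_j$ is thus at most $(\log n)^{O(1)}2^lb^{-l}\prod_{i\le l}\varpi_i(\theta_j)$. Each group contributes at most $(\log n)^{O(1)}(C\log b)^l\lesssim n^{C\eta}$. □

Let $\hat F_I(\theta)=|F_{a'}(\theta)|$ within distance $s$ of $\Sigma_a$, and $\hat F_I=1$ elsewhere. Then $\hat F_I\lesssim n^{C\eta}U_I$. The kernel of $P_a-P_{a'}$ is

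$$\big(F_a(\theta)-F_{a'}(\theta)H_I(\theta_j)\big)\,\chi(\theta,\theta_j)/F_a'(\theta_j).$$

By Theorem 2(a),(c), the first factor is $\lesssim\hat F_I(\theta)\min\{1,|\theta-\theta_j|/s\}$. Hence (2) and Theorem 2(b) give

$$\sum_j|(P_a-P_{a'})(\theta,\theta_j)|\lesssim n^{C\eta}y_I\hat F_I(\theta). \tag{17}$$

## 6 Stability of the Checkerboards

For a leaf $I=[a,a']$ of length $B$, let $\delta_I(\theta)=\min\{1,(|nr-a|+B)/a_*\}$.

**Lemma 7.** *Let $g\in\mathcal P_{B-1}$ and $\gamma=g/r^{B-1}$. If $|\gamma|\le1$ at the black points of $I$, then everywhere*

$$|F_{a'}(\theta)\gamma(\theta,\phi)|\lesssim\log^2n\ \frac na\sqrt B\ \delta_I(\theta)^{-1/4}\hat F_I(\theta).$$

**Proof.** Let $\Pi(z)=\prod_{Z_I}(z-z_j)$, and let $f\in\mathcal P_{2B-2}$. Summing $(-1)^if(\theta,\phi_i)$ over $\Phi_I$ selects the modes $\pm B$. The result is $r^B$ times a polynomial in $z$ of degree at most $B-2$. This yields the Euler–Jacobi identity

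$$\sum_{i,j}\frac{(-1)^if(\theta_j,\phi_i)}{\Pi'(z_j)\,r_j^B}=0.$$

The signs of $\Pi'(z_j)$ alternate. Let $\sigma_j=1/(r_j|H_I'(\theta_j)|)\asymp s_j/r_j$, where $s_j=s(\theta_j)$. For any two functions $\gamma,\tilde\gamma$ of the stated form, it follows that the sum of $\sigma_j\gamma\overline{\tilde\gamma}$ over $Z_I\times\Phi_I$ is twice its sum over the black points.

Let $\pi_k$ be the orthogonal projection of $\mathbb C^B$ onto

$$W_k=\{(\sigma_j^{1/2}r_j^{k+1-B}p(z_j))_j:\deg p\le B-1-k\}.$$

The identity just proved gives, for each $j$,

$$\gamma(\theta_j,\phi)=\sum_{(l,i)\ \rm black}(\sigma_l/\sigma_j)^{1/2}K(l,\phi-\phi_i)\,\gamma(\theta_l,\phi_i),\qquad K(l,\psi)=\frac1B\sum_{|k|<B}e^{ik\psi}\pi_{|k|}(j,l).$$

Let $\mu=a/n$, $c=(1-\mu^2)^{1/2}$ and $\xi_j=\mu^2z_j/(cr_j^2)$. Then $|\xi_j|\le1$, $W_{k+2}\subset W_k$ and $\xi W_{k+2}\subset W_k$. So for $k\ge2$ the commutator $[\xi,\pi_k]$ vanishes on $W_{k+2}$ and on $W_{k-2}^\perp$. For the coordinate vector $e_j$ we therefore have

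$$\sum_k\|(\pi_k-\pi_{k+2})e_j\|^2+\sum_k\|[\xi,\pi_k]e_j\|^2\le C.$$

By Parseval's identity,

$$\sum_{l,i}\big(\sin^2(\phi-\phi_i)+|\xi_j-\xi_l|^2+B^{-1}\big)\,|K(l,\phi-\phi_i)|^2\le C/B.$$

For $v\ge1/B$ we have $\sum_i(\sin^2(\phi-\phi_i)+v^2)^{-1}\le CB/v$. The Cauchy–Schwarz inequality now gives

$$|\gamma(\theta_j,\phi)|^2\le\frac C{\sigma_j}\sum_l\frac{\sigma_l}{|\xi_j-\xi_l|+B^{-1/2}}.$$

Since $1+z_jz_l\ge r_jr_l$, we have $|\xi_j-\xi_l|\ge\mu^2|\theta_j-\theta_l|/(\pi cr_l)$. By the separation of $Z_I$, the formula for $\dot\rho$, and $ac^2\approx a_*$,

$$|\gamma(\theta_j,\phi)|^2\lesssim\sqrt B+\frac{c\,r_j}{\mu^2s_j}\log n\lesssim\frac B{\mu^2}\,\delta_I(\theta_j)^{-1/2}\log n. \tag{18}$$

To pass to other colatitudes, apply Lagrange's formula in $z$ to the even part of $g$, and to its odd part divided by $r$. For $\gamma$, the two kernels are $H_I(\theta)/H_I'(\theta_j)$ times $r/(z_j-z)$ and $r^2/(r_j(z_j-z))$. Both of the latter factors satisfy (2). By Theorem 2(a),(c),

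$$|F_{a'}\gamma|\lesssim\hat F_I(\theta)\sum_js_j\Big(\frac1{|\theta-\theta_j|+s_j}+\frac1{r_j}\Big)\max_\phi|\gamma(\theta_j,\phi)|.$$

The coefficients in this sum add up to $O(\log n)$, which handles the nodes with $\delta_I(\theta_j)\ge\delta_I(\theta)/4$. For a smaller dyadic $\delta$, put $d_0=a_*/(nc)$. By (5), the nodes with $\delta_I(\theta_j)\approx\delta$ occupy length $\lesssim\delta d_0$. They lie at distance $\gtrsim\delta_I(\theta)d_0$ from $\theta$, and they have $r_j\gtrsim d_0$. So their coefficients add up to $\lesssim\delta/\delta_I(\theta)$. Insert (18) and sum over $\delta$. □

## 7 Growth of the Lebesgue Constant

**Proof of Theorem 1.** Let $f\in\mathcal P_n$ satisfy $|f|\le1$ on the set $X$ of (4). We estimate the terms of (3).

*The ends.* On $X_-$ we have $|f_-|\le1+\|P_{m^-}\|$. By the Fekete property, Lemmas 1(a) and 3(a), and Theorem 2(d),

$$\|f_-\|_\infty\le\|R_{m^-}\|\,(m^-+1)^2\,(1+\|P_{m^-}\|)\lesssim n^{3/2+C\eta}.$$

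In the same way, $f_+$ and $P_{m^+}R_{m^+}f$ are $\lesssim n^{1+C\eta}$.

*One leaf.* The function $(P_a-P_{a'})R_af$ depends only on the values of $f$ on $Z_a\times\Phi_a\subset X$. The value of $f_I$ at a black point also depends only on values on $X$. It can therefore be computed by applying $(P_a-P_{a'})(R_{a'}-R_a)$ to those values, extended by zero.

By (17) and Lemma 3(a), the function $\gamma=f_I/(F_{a'}G_a)$ is $\lesssim n^{C\eta}y_I\|\omega_{>I}\|_2$ at the black points. Lemmas 1(b) and 7 now give

$$|(P_a-P_{a'})R_af|+|f_I|\lesssim n^{C\eta}\,\frac na\sqrt B\ \,y_IU_I(\theta)\,\delta_I(\theta)^{-1/4}\,\nu_I(\phi). \tag{19}$$

*One top block.* Suppose that it has $b^q$ leaves, of length $B$. We claim that

$$\sum_Iy_I^2U_I^2\delta_I^{-1/2}\lesssim b^{(2+\eta)q}. \tag{20}$$

Lemma 2(b) gives $\sum_ky_k^2\Omega_k^+(x)^2\le b^{2+\eta}$ for every $x$. The leaves with $g_0(\theta)=g<q$ descend from $O(1)$ blocks of level $g$. They satisfy $\delta_I\gtrsim b^{-g}$ and $\prod_{i<g}y_{k_i}^2\le b^g$. Summing from the leaves upward, they contribute $\lesssim b^{3g/2}b^{(2+\eta)(q-g)}$.

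The leaves with $g_0=q$ have $U_I=1$ and $y_I^2\le b^q$, and $\sum_I\delta_I^{-1/2}\lesssim b^q$. This proves (20).

Sum (19) using the Cauchy–Schwarz inequality, (20) and Lemma 3(b). Since $b^q\le a_*/B$ and $B\ge a_*^{1/3}$, the top block contributes at most a constant times

$$n^{C\eta}\cdot\frac na\sqrt B\cdot\frac{a_*}B\cdot\frac aB=n^{1+C\eta}\frac{a_*}{B^{3/2}}\le n^{3/2+C\eta}.$$

There are $O(\log n)$ top blocks. Hence $\|f\|_\infty\lesssim n^{3/2+C\eta}\max_X|f|$ for all $f\in\mathcal P_n$. In particular, restriction to $X$ is injective. Since $|X|\le(n+1)^2$, the set $X$ has exactly $(n+1)^2$ points and is a fundamental system, with $\Lambda(X)\lesssim n^{3/2+C\eta}$.

Choose $\eta$ with $C\eta\le\varepsilon$. Fekete points cover the finitely many small $n$, which completes our proof. □

## 8 Conclusion

We have shown that the optimal value of problem (1) on $S^2$ is $O(n^{3/2+\varepsilon})$ for every $\varepsilon>0$. The exponent lies halfway between the classical bound and the linear growth observed in [13]. The constants are large and some choices are made by existence arguments, so the construction is not proposed for computation. It gives no bound for the Fekete points themselves, or for the points that maximize the smallest Gram eigenvalue. Whether $\Lambda_n^*=O(n)$ remains open.
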